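# Time-Bounded Kolmogorov Complexity Determines the Species Cost of Magnified Spatial Distributions in Equilibrium Lattice Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chalk and Winfree showed that lattice molecules with local pairwise interactions can approximate, at equilibrium, any suitably symmetric distribution of label patterns. Their construction uses exponentially many species, and they asked which property of a distribution decides how many are needed. We answer this question for patterns displayed at polynomial magnification. The setting is their grand-canonical model of anisotropic molecules, on a cube of side $L$ with free boundary, with rotation-invariant targets and error in total variation. If $m$ is the least number of species types that realizes a target, then $m^2\log L$ is the length of the shortest program that samples the target by rejection, with each trial taking time polynomial in $L$. This holds up to constant factors in length and error, an additive $O(\log L)$, and a polynomial change in time. If the molecules must also equilibrate from every configuration in polynomially many heat-bath steps, the same law holds for programs that never reject. The lower bounds allow arbitrary real energies. For programs that never reject, the construction uses energies that are only logarithmic in $L$ and the inverse error, and this is optimal in general. The equilibrium law also holds for isotropic molecules with a fixed boundary condition.

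**Keywords and phrases** molecular programming, Kolmogorov complexity, self-assembly, Boltzmann distribution, mixing time

## 1 Introduction

An organism has far more places than it has kinds of molecules. Its genome does not list the acceptable arrangements of its parts. It specifies interactions, from which the arrangements follow and by which they are often restored after damage. A molecular programmer faces the same economy, since every new species must be designed, synthesized, and kept from interfering with the others. The number of species is therefore a basic measure of what a spatial structure costs.

For irreversible growth this cost is understood. Soloveichik and Winfree [21] proved that if a shape may be built at any scale, then the least number $s$ of tile types that assembles it satisfies $s\log s=\Theta(\text{Kolmogorov complexity of the shape})$. Species counts are also used as a practical stand-in for Kolmogorov complexity [2]. Fewer tile types suffice when information can be put into a full matrix of glue interactions [1], into large glue strengths [5], or into concentrations [14, 11].

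Equilibrium systems are attractive because they do not depend on a prepared initial state, and so repair themselves if they relax quickly enough. Boltzmann liquids [4] treat a lattice of interacting molecules as a generative model, with contact energies in the role of synaptic weights. Chalk and Winfree [6] proved that such models are universal for distributions of molecular labels. Their proof gives every pattern its own set of species, and large energy barriers separate the patterns. They asked which distributions of low Kolmogorov complexity can be obtained from few parameters, whether some notion of distribution complexity controls the number of parameters, and whether universality is compatible with fast rearrangement.

Earlier work on equilibrium computation does not determine the species cost. Universal spin models [9] and deep Boltzmann machines [18] represent many targets efficiently, but their couplings are set separately at each location, which a mixture of molecules cannot do. Kohler and Cubitt [15], building on Gottesman and Irani [12], obtain a translation-invariant universal model by writing the target into the digits of the lattice size. The lattice is then exponentially larger than the description. Crosson, Bacon and Brown [7] identify certain Boltzmann distributions with noisy circuits. Their result concerns the equilibrium state and not the time needed to reach it. That time is a central concern in thermodynamically favored DNA computing [17].

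In this paper, we determine the species cost of each individual target, when each of its pixels may be displayed as a polynomially large block of molecules. A mixture of $m$ species types has $\Theta(m^2)$ energies. We show that in a cube of side $L$ each energy is worth $\Theta(\log L)$ bits of program:

$$m^2\log L\;\approx\;\text{length of the shortest sampling program with running time } L^{\Theta(1)} .$$

Here the program may reject a trial, and only accepted trials count. If the mixture must equilibrate in polynomial time, the program may not reject. Theorem 3 gives the precise statement. One consequence is that every rotation-invariant family of distributions sampled by a polynomial-time algorithm is produced, at polynomial magnification, by a bounded number of species that recover from arbitrary damage in polynomial time.

We first prove the lower bounds. The difficulty is that a real energy has infinitely many digits, and large energies can nearly cancel, so rounding them does not give a short description. We discard the energies and describe the equilibrium by contact counts instead. We then give the matching construction. It stores a program in small adjustments to contact energies, runs the program inside the volume that displays the output, and can erase any configuration without crossing a large barrier. The constants are very large, so the result is a scaling law and not a laboratory design.

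## 2 Lattice Models and Sampling Programs

### 2.1 Model assumptions

We use the grand-canonical anisotropic model of [6]. Each position holds one molecule, molecules are rotatable cubes, and only face-to-face neighbors interact. The lattice is a cube with free boundary, so no molecules are clamped and no energy depends on position. For dynamics we use exchange of single molecules with the reservoir. Energies are in units of $kT$, and $\log$ has base two.

Fix a finite label set $K$ with $|K|\ge2$. The letter $C$ and the $O(\cdot)$ notation stand for constants that depend only on $K$ and on the universal machine fixed below. The value of $C$ may change between occurrences.

### 2.2 Model formalization

Let $V=\{0,\dots,L-1\}^3$ and $N=L^3$. Let $\Delta$ be the set of six unit vectors, and let $\Gamma$ be the group of 24 rotations of the cube, acting on $V$ about its center.

A *mixture* has $m$ *types*, each with a label in $K$. A *species* is a type together with an orientation in $\Gamma$. Each species $i$ has a real energy $G_i$ that depends only on its type. Species $i$ and $j$ at displacement $u\in\Delta$ have a real *contact energy* $G^u_{i,j}=G^{-u}_{j,i}$, which is unchanged when one rotation is applied to $u$ and to both orientations. A configuration $\sigma$ assigns a species to each position. Its energy and Boltzmann probability are

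$$G(\sigma)=\sum_{v\in V}G_{\sigma(v)}+\frac12\sum_{\substack{v\in V,\ u\in\Delta\\ v+u\in V}}G^u_{\sigma(v),\sigma(v+u)},\qquad P(\sigma)\propto e^{-G(\sigma)} .$$

Let $s(\sigma)$ list the number of molecules of each type, and the number of contacts of each ordered pair of species in each of the three positive directions. It has $d=m+3(24m)^2$ entries, whose sum is at most $4N$. Listing the energies in the same order gives $\theta\in\mathbb R^d$ with $G(\sigma)=\theta\cdot s(\sigma)$.

A step of the *heat-bath dynamics* picks a uniformly random position and redraws its species from $P$, conditioned on all other positions. The *equilibration time* $\tau$ is the least number of steps after which the configuration is within $1/4$ of $P$, from every initial configuration. All distances between distributions are total variation distances. After $k\tau$ steps the distance is at most $2^{-k}$ [16, Chapter 4].

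A *pattern* is a map $\beta:\{0,\dots,\ell-1\}^3\to K$, and a *target* $Q$ is a distribution on patterns. For $L=c\ell$, the *magnification* of $\beta$ is the map $v\mapsto\beta(\lfloor v/c\rfloor)$ on $V$. We write $Q^L$ for its distribution when $\beta\sim Q$.

▶ **Definition 1.** *A mixture $\varepsilon$-realizes $Q$ at size $L$ if the labels of a configuration drawn from $P$ have a distribution within $\varepsilon$ of $Q^L$.*

The error is that of the joint distribution of all $N$ labels, so no positions are hidden. The label distribution of a mixture is always rotation invariant, and our construction assumes the same of $Q$.

### 2.3 Distribution complexity

Fix a universal one-tape Turing machine $U$ that may toss one fair coin per step. It simulates any other probabilistic machine with polynomial slowdown and an additive constant in program length.

A *time-$t$ sampler* is a program of length at most $t$ on which $U$ always halts within $t$ steps, either rejecting or writing a pattern of side $\ell$. Its *acceptance probability* $\alpha$ must be positive, and hence $\alpha\ge2^{-t}$. Its *error* is the distance between $Q$ and its output conditioned on acceptance.

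▶ **Definition 2.** *$\mathsf{KP}^t_\varepsilon(Q)$ is the least length of a time-$t$ sampler for $Q$ with error at most $\varepsilon$. $\mathsf{KS}^t_\varepsilon(Q)$ is the least length of such a sampler that never rejects.*

These are the postselected and the ordinary time-bounded Kolmogorov complexities of sampling $Q$. Our main result is the following.

▶ **Theorem 3.** *There are constants $C_1,C_2$ such that the following holds. Let $Q$ be rotation invariant, let $0<\varepsilon\le1/4$ and $t\ge1/\varepsilon$, and let $L\ge t^{C_1}$ be a multiple of $\ell$.*

*(a) Suppose $\mathsf{KP}^t_\varepsilon(Q)$ is finite. The least number $m$ of types in a mixture that $2\varepsilon$-realizes $Q$ at size $L$ satisfies*

$$\frac1{C_2}\,\mathsf{KP}^{L^{C_2}}_{3\varepsilon}(Q)\;\le\;m^2\log L\;\le\;C_2\bigl(\mathsf{KP}^{t}_{\varepsilon}(Q)+\log L\bigr).$$

*(b) The same statement holds with $\mathsf{KS}$ in place of $\mathsf{KP}$, when $m$ is minimized over mixtures with equilibration time at most $L^{C_1}$.*

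For families of targets, the slack in time and error disappears.

▶ **Corollary 4.** *Let $Q_\ell$ be a rotation-invariant target of side $\ell$ for each $\ell\ge2$, and let $\log\ell\le f(\ell)\le\ell^{O(1)}$. The following are equivalent, with implied constants that may depend on the family.*

*(i) The targets are realized with error $o(1)$, at size polynomial in $\ell$, by mixtures with $O\bigl(\sqrt{f(\ell)/\log\ell}\bigr)$ types.*

*(ii) The targets have polynomial-time samplers with error $o(1)$ and length $O(f(\ell))$.*

*They remain equivalent if (i) also requires polynomial equilibration time and (ii) also forbids rejection.*

Both are proved in Section 4.5.

## 3 Impossibility of Realizing Complex Distributions with Few Species

Nothing in this section restricts the precision of the energies. To *read* a configuration means to output the label at one fixed corner of each $c\times c\times c$ block. If a mixture $\varepsilon'$-realizes $Q$, then reading a sample of $P$ gives a distribution within $\varepsilon'$ of $Q$.

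### 3.1 Arbitrary real energies can be replaced by a short list of contact counts

Configurations with equal statistics $s(\sigma)$ have equal probability. In [6] this uniformity within fibers is an obstacle to universality. Applied to many replicas at once, it becomes a method of compression. The entropy estimate below is of the kind used for conditional limit theorems [8].

▶ **Theorem 5.** *Suppose a mixture with $m$ types $\varepsilon'$-realizes $Q$ at size $L$. Then for $0<\varepsilon\le1/4$,*

$$\mathsf{KP}^{\,t}_{\varepsilon'+\varepsilon}(Q)\le Cm^2\log(L/\varepsilon),\qquad\text{where } t=(mL/\varepsilon)^C .$$

**Proof.** Let $\rho=\lceil3N/\varepsilon^4\rceil$ and $R=\rho d$. Draw $\sigma_1,\dots,\sigma_R$ independently from $P$, and put $S=\sum_i s(\sigma_i)$. The probability of a tuple is proportional to $e^{-\theta\cdot S}$. So, given $S$, the tuple is uniform among all tuples with that total. Let $P_S$ be the conditional distribution of $\sigma_1$. It does not depend on $\theta$.

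The vector $S$ has $d$ nonnegative integer entries with sum at most $4RN$. It therefore takes at most $\binom{4RN+d}{d}\le\bigl(e(1+4\rho N)\bigr)^d$ values. Because the replicas are independent, their mutual informations with $S$, in nats, satisfy

$$\sum_i I(\sigma_i;S)\le I(\sigma_1,\dots,\sigma_R;S)=H(S).$$

The $R$ terms on the left are equal. Using $\ln(1+x)\le\sqrt x$, we get

$$\mathbb E\,D_{\rm KL}(P_S\|P)=I(\sigma_1;S)\le\frac{1+\ln(1+4\rho N)}{\rho}\le3\sqrt{N/\rho}\le2\varepsilon^2 .$$

By Pinsker's inequality, some value $S^*$ of positive probability has $P_{S^*}$ within $\varepsilon$ of $P$.

The sampler draws $R$ uniformly random configurations. It draws each species with $\lceil\log 24m\rceil$ coins and rejects if a number is out of range. It also rejects unless the total statistic is $S^*$. Otherwise it reads the first configuration. Its error is at most $\varepsilon'+\varepsilon$, and its time is polynomial in $mL/\varepsilon$.

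The program contains $m$, $L$, $\ell$, $\rho$, the labels of the types, and $S^*$. By concavity of the logarithm, self-delimiting codes for the entries of $S^*$ have total length

$$O\Bigl(\sum_{k=1}^d\log(2+S^*_k)\Bigr)=O\bigl(d\log(2+4\rho N)\bigr)=O\bigl(m^2\log(L/\varepsilon)\bigr).$$

The other data fit within the same bound. ◀

### 3.2 Fast equilibration removes the need for rejection

A rapidly equilibrating mixture can be sampled by simulating it. For this we need a short description of its transition probabilities.

▶ **Theorem 6.** *If the mixture in Theorem 5 has equilibration time at most $\tau\ge1$, then*

$$\mathsf{KS}^{\,t}_{\varepsilon'+\varepsilon}(Q)\le Cm^2\log(mL\tau/\varepsilon),\qquad\text{where } t=(mL\tau/\varepsilon)^C .$$

**Proof.** Let $T=\lceil\tau\rceil\lceil\log(3/\varepsilon)\rceil$, $\eta=1/\lceil9T/\varepsilon\rceil$ and $B=\lceil\ln(24m/\eta)\rceil$. In a given neighborhood, a heat-bath step chooses species $i$ with probability proportional to $e^{-E_i}$, where $E_i$ is a sum of at most seven entries of $\theta$.

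For every neighborhood and every pair $i,j$, regard $D=E_i-E_j$ as a linear form. Impose the following constraint on an unknown $\theta'\in\mathbb R^d$:

- if $D(\theta)\ge B$, require $D(\theta')\ge B$;
- if $D(\theta)\le-B$, require $D(\theta')\le-B$;
- otherwise require $k\eta\le D(\theta')\le(k+1)\eta$, where $k=\lfloor D(\theta)/\eta\rfloor$.

These constraints define a polyhedron containing $\theta$. By the theorem of Hoffman and Kruskal [19, Theorem 8.4], a minimal face of a nonempty polyhedron is the full solution set of some of its constraints, taken as equations. Keeping a linearly independent subset, we obtain at most $d$ equations, *every* solution of which lies in the polyhedron.

Each equation involves at most 14 coordinates and is described by $O(\log(m\tau/\varepsilon))$ bits. The program stores these equations, together with $m,L,\ell,T,1/\eta$ and the labels. It finds a rational solution $\theta'$ by Gaussian elimination, in polynomial time.

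Fix a neighborhood and let $j$ minimize $E_j(\theta)$. Let $w_i$ and $w'_i$ be the values of $e^{-(E_i-E_j)}$ under $\theta$ and $\theta'$. For each $i$, either $|w_i-w_i'|\le2\eta w_i$ or both numbers are at most $e^{-B}$. Since $w_j=1$,

$$\sum_i|w_i-w_i'|\le2\eta\sum_iw_i+\eta\le3\eta\sum_iw_i .$$

So the two update distributions are within $3\eta$ of each other.

The program simulates $T$ steps with $\theta'$ from a fixed configuration and reads the result. It uses enough coins to sample each step to accuracy $\eta$. The error it adds is at most $\varepsilon/3+4T\eta\le\varepsilon$, and it never rejects. ◀

### 3.3 Magnification and logarithmic energies cannot be avoided

The next two bounds explain the form of our construction. Their proofs are in Appendices A.1 and A.2.

▶ **Proposition 7.** *Let $\ell$ be even, and let $Q$ be uniform on the patterns that use two given labels and are symmetric under inversion through the center. Every mixture that $\frac12$-realizes $Q$ at size $c\ell$ has $\log(24m)\ge\ell/(4c^2)$.*

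This target is rotation invariant and has an exact polynomial-time sampler of length $O(\log\ell)$. Without magnification it nevertheless needs exponentially many species. So Theorem 3 requires a magnification that is at least a power of $\ell$.

▶ **Proposition 8.** *Suppose $Q$ gives probability zero to constant patterns, $c\ge2$, and $\varepsilon\le1/4$. Every mixture that $\varepsilon$-realizes $Q$ at size $c\ell$ has a contact energy of absolute value at least $\frac1{24}\ln\frac{c^3}{2\varepsilon}$.*

For $L\ge\ell^2$ this is $\Omega(\log(L/\varepsilon))$, however many species are used.

## 4 Programs Stored in Contact Energies Achieve the Optimal Species Count

▶ **Theorem 9.** *Let $Q$ be rotation invariant and let $0<\varepsilon\le1/4$. Suppose $Q$ has a time-$t$ sampler of length $n$, acceptance probability $\alpha$, and error at most $\varepsilon$. For every multiple $L$ of $\ell$ with $L\ge(t+\log(1/\varepsilon))^C$, some mixture $2\varepsilon$-realizes $Q$ at size $L$ and has*

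1. *at most $C\bigl(1+\sqrt{n/\log L}\bigr)$ types;*
2. *all energies at most $C\log\bigl(L/(\varepsilon\alpha)\bigr)$ in absolute value;*
3. *equilibration time at most $\bigl(L/(\varepsilon\alpha)\bigr)^C$.*

The proof occupies Sections 4.1 to 4.4. We build a finite automaton that visits each position a bounded number of times, reads a program from biased coins, and paints the output. We express the distribution of its noisy histories as a Boltzmann distribution. We then check accuracy and equilibration.

Several ingredients have precedents. Storing information in a matrix of interactions comes from the flexible-glue model [1]. Reading digits from coin frequencies comes from concentration programming [14, 11]. Noisy computations are treated as Boltzmann distributions in [7]. Relaxing by undoing a computation goes back to Bennett [3], and as a sampling method to Sinclair and Jerrum [20].

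### 4.1 A finite-state scanner reads, runs and displays a program

**The route.** A *round trip* of a coordinate is the sequence $0,1,\dots,L-1,L-1,\dots,1,0$. It has an outbound half and an inbound half. The scanner visits positions $v=(x,y,z)$ in the following nested loop, where $h$ is a constant.

- There are three *sweeps*.
- In each sweep $z$ makes a round trip, and at each term of it $y$ makes a round trip. This gives $4L^2$ *stages* per sweep.
- In each stage $x$ makes $h$ round trips.

A *step* is a pair $(v,j)$. Its *slot* $j$ specifies the sweep, which of the $h$ trips is in progress, and which half each coordinate is in. There are $24h$ slots. The loop orders the steps lexicographically, so the following hold.

**(R1)** Consecutive steps are at equal or adjacent positions. Whether $(v,j)$ has a preceding step, and that step's slot and displacement, are determined by $j$ and by which neighbors of $v$ exist.

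**(R2)** For $u\in\Delta\cup\{0\}$, whether $(v+u,j')$ comes before $(v,j)$ depends only on $u$, $j$ and $j'$.

**The rule.** At each step the scanner writes a symbol from a finite alphabet. Symbols are never overwritten. The *view* of a step consists of six flags saying which neighbors exist, and all symbols and toss bits (defined next) written earlier at $v$ and its neighbors. By (R2), the view is a list of boundedly many entries whose format depends only on the slot. Entries for a missing neighbor take a default value. The symbol written is a function of the slot, the view, and a fair coin. By (R1) the view contains the preceding symbol, so the scanner can carry a finite control state.

**The memory.** The scanner is supplied with an integer $r\ge1$ and a table $p:\{0,\dots,r\}^2\to[\frac13,\frac23]$. Let $j^*$ be the first slot of the second sweep. After writing its symbol, step $(v,j^*)$ also sets a *dial* $a_v\in\{0,\dots,r\}$ and a *toss bit* $b_v$.

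Write $a'$ for the dial at $v-(0,1,0)$, with $a'=0$ if that position is missing. The symbol just written selects $a_v$ from the four options

$$0,\qquad a',\qquad (a'+1)\bmod r,\qquad (a'+1)\bmod(r+1).$$

The symbol also says whether to toss. If not, $b_v=0$. If so, $b_v=1$ with probability $p(a_{v-(1,0,0)},a_v)$, or with probability $\frac12$ if that neighbor is missing. Dials are not part of any view. Thus each position holds just one variable whose range grows with $r$.

▶ **Lemma 10.** *There is a scanner, depending only on $K$ and $U$, with the following property. Let $\pi$ be a time-$t$ sampler of length $n$, and let $L\ge(t+1)^C$ be a multiple of $\ell$. There are $r\le C(1+\sqrt{n/\log L})$ and a table $p$ such that the scanner recovers $\pi$ from its toss bits, except with probability at most*

$$\gamma=2L\exp(-L^{1/4}/36).$$

*When it recovers $\pi$, it runs $\pi$ with fresh coins. If $\pi$ rejects, the scanner writes a special symbol $\mathsf{rej}$. If $\pi$ outputs $\beta$, the scanner never writes $\mathsf{rej}$, and its last symbol at each $v$ carries the label $\beta(\lfloor v/c\rfloor)$.*

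**Proof.** Consecutive stages take place on equal or adjacent lines parallel to the $x$-axis. The scanner can therefore carry a tape of $L$ cells, with boundedly many tracks, from stage to stage. In one stage it can make a bounded number of finite-state passes over the tape in each direction. In particular it can simulate one step of a one-tape probabilistic Turing machine per stage.

*The table.* Put $R=\lfloor\sqrt L\rfloor$ and $k=\lfloor\frac18\log L\rfloor$. Double each bit of $\pi$ and append $01$. Pad with zeros and cut the result into $W=\lceil(2n+2)/k\rceil$ words $w_0,\dots,w_{W-1}\in\{0,\dots,2^k-1\}$. The bound on $L$ gives $W\le R$.

Let $r=\lceil\sqrt W\rceil$. By the Chinese remainder theorem, the pairs $(i\bmod r,\ i\bmod(r+1))$ are distinct for $0\le i<W$. Set

$$p\bigl(i\bmod r,\ i\bmod(r+1)\bigr)=\tfrac13+\tfrac13w_i2^{-k},$$

and set all other entries to $\frac12$.

*Measuring.* In the first sweep, the simulated machine counts its cells, computes $R$ and $k$, and marks every $R$th cell. This takes $L(\log L)^{O(1)}\le4L^2$ steps.

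*Reading.* The first $L$ stages of the second sweep have $z=0$ and $y=0,\dots,L-1$. The scanner keeps a marker on cell $y$. It starts the dials at $x=0$ and $x=1$ at zero. When $y$ is a positive multiple of $R$, it increments them modulo $r$ and $r+1$ respectively, and otherwise it copies them. It tosses at $x=1$ and records the outcome in cell $y$. Everywhere else it sets the dial to zero and does not toss.

The $i$th group of $R$ cells now holds independent tosses with bias $\frac13+\frac13w_i2^{-k}$. Rounding their mean recovers $w_i$ unless the mean is off by at least $2^{-k}/6$. By Hoeffding's inequality this has probability at most

$$2\exp(-R4^{-k}/18)\le2\exp(-L^{1/4}/36).$$

A union bound over the words gives $\gamma$.

*Running.* In the rest of the second sweep, the machine decodes words until it meets the end marker, and then simulates $U$ on $\pi$. On rejection the scanner writes $\mathsf{rej}$. Otherwise the machine obtains $\ell$ from the length $\ell^3\le t$ of the output $\beta$. It divides the tape into $\ell$ intervals of $c=L/\ell\ge\ell^2$ cells.

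In interval $i_1$ it writes the values $\beta(i_1,i_2,i_3)$, as $\ell$ segments indexed by $i_3$, each with $\ell$ cells indexed by $i_2$. It marks the ends of all intervals and segments. This work, including the initial marks needed below, fits on the tape and takes $L(t+\log L)^{O(1)}\le3L^2$ steps.

*Painting.* In the third sweep, the scanner maintains the following at stage $(y,z)$:

- one marker is on cell $y$ and another is on cell $z$;
- cell number $\lfloor y/c\rfloor$ of every segment is circled;
- segment number $\lfloor z/c\rfloor$ of every interval is underlined.

Between stages at most one of $y,z$ changes, by one, and the slot and flags say how. The scanner moves the corresponding marker. If the marker enters a new interval, the scanner shifts all circles by one cell, or all underlines by one segment. Either shift takes one finite-state pass in the appropriate direction.

In each interval exactly one cell is both circled and underlined. Two more passes spread its value over the interval. Cell $x$ then holds $\beta(\lfloor x/c\rfloor,\lfloor y/c\rfloor,\lfloor z/c\rfloor)$, and the scanner includes this label in the last symbol it writes there in the stage. A bounded number of passes per stage suffices, which fixes $h$. ◀

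### 4.2 Noisy scanners form a mixture

Set

$$\eta=\varepsilon\alpha,\qquad\delta=\frac{\eta^{24}}{48F},$$

where $F=O(N)$ is the number of variables in the process defined next. Since $\alpha\ge2^{-t}$, the hypothesis on $L$ in Theorem 9 ensures $\gamma\le\eta^{24}/48$.

**Noise and blanks.** Add a *blank* symbol $\bot$, which calls for dial $0$ and no toss. Let $A$ be the enlarged alphabet. Each step now produces a *record*. The record consists of a stored copy of each entry of the step's view, then a symbol, and then, in slot $j^*$, a dial and a toss bit. These variables have the following *ideal* laws.

- A stored entry equals the true entry.
- If the stored view shows a blank preceding symbol, the symbol is $\bot$. If it shows that there is no preceding step, the symbol is $\bot$ with probability $\eta$ and otherwise follows the scanner's rule. In all other cases it follows the scanner's rule. The rule is applied to the stored view, and is extended arbitrarily to views that no run produces.
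- The dial and toss bit follow the rules of Section 4.1.

Generate the variables in order. Each one independently suffers a *fault* with probability $\delta$, in which case it is uniform on its range. Otherwise it follows its ideal law.

Let $\omega_v$ be the list of all records at $v$, which we call the *history* at $v$. Let $\nu$ be the distribution of $(\omega_v)_{v\in V}$. There are $O(r)$ possible histories. A history is *idle* if all its symbols are blank and its dial and toss bit are zero, whatever its stored views. There are $O(1)$ idle histories.

**Pairwise form.** The conditional probability of each variable at $v$ is a function $f(\omega_v,\omega_{v+u})$ of the history at $v$ and at no more than one neighbor. The direction $u$ and the function $f$ do not depend on $v$. This is the purpose of storing the views. Write $f(\omega_v,\varnothing)$ for the probability when that neighbor is missing. In either case the probability equals

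$$f(\omega_v,\varnothing)\cdot\frac{f(\omega_v,\omega_{v+u})}{f(\omega_v,\varnothing)},$$

where the second factor is omitted if $v+u\notin V$. Multiplying over all variables gives

$$\nu(\omega)=\prod_{v\in V}\phi(\omega_v)\prod_{v,\,v+u\in V}\psi_u(\omega_v,\omega_{v+u}),\tag{1}$$

with $\phi$ and $\psi_u$ independent of position. Every value of $f$ lies between $\delta/(Cr)$ and $1$, and each position has boundedly many variables. Hence $|\ln\phi|$ and $|\ln\psi_u|$ are $O(\log(r/\delta))$.

**Rotation invariance.** The route has preferred directions, which a mixture cannot have. So we run 24 independent copies of the process, with copy $g\in\Gamma$ using the coordinate frame rotated by $g$. Let $\mu$ be their joint distribution. A position now holds a tuple $\xi=(\xi^g)_{g\in\Gamma}$ of histories.

Let $\Sigma$ be the set of tuples in which at most one history is not idle and no step has written $\mathsf{rej}$. We call its elements *states*. Then $|\Sigma|=O(r)$. Let $E$ be the event that every position holds a state, and put

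$$\bar P=\mu(\,\cdot\mid E).$$

By (1), $\bar P$ is proportional on $\Sigma^V$ to a product with one factor $\Phi$ per position and one factor $\Psi$ per contact, where

$$\Phi(\xi)=\prod_g\phi(\xi^g),\qquad\Psi_u(\xi,\xi')=\prod_g\psi_{g^{-1}u}(\xi^g,\xi'^g)\,\psi_{-g^{-1}u}(\xi'^g,\xi^g).$$

A rotation $o$ acts on $\Sigma$ by $(o\xi)^g=\xi^{o^{-1}g}$. Reindexing the products gives

$$\Phi(o\xi)=\Phi(\xi),\qquad\Psi_{ou}(o\xi,o\xi')=\Psi_u(\xi,\xi')=\Psi_{-u}(\xi',\xi).\tag{2}$$

**The mixture.** The types are the elements of $\Sigma$. A molecule of type $\xi$ in orientation $o$ represents the state $o\xi$. Set

$$G_\xi=-\ln\Phi(\xi),\qquad G^u_{(\xi,o),(\xi',o')}=-\ln\Psi_u(o\xi,o'\xi').$$

By (2), these energies have the symmetries required in Section 2.2. If $\xi$ has a non-idle history whose last symbol carries a label, give $\xi$ that label. Otherwise give it a fixed default label. The states $\xi$ and $o\xi$ then have the same label.

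Each state has exactly one representative in each orientation. Under the Boltzmann distribution, the states therefore have law $\bar P$, and the orientations are independent of them and uniform. We have $m=|\Sigma|=O(r)$. Since $r\le L$, all energies are bounded in absolute value by some $J=O(\log(L/(\varepsilon\alpha)))$. This proves items 1 and 2 of Theorem 9.

### 4.3 At equilibrium, a single accepting run fills the lattice

We work in the probability space of the 24 copies, including their fault indicators. Without faults, a copy either stays idle everywhere, with probability $\eta$, or *starts* and writes non-blank symbols everywhere. Consider three events.

- $B$: some copy has a fault, or starts and misreads the program.
- $A_0$: there is no fault and no copy starts.
- $A_1$: $B$ fails, exactly one copy starts, and that copy accepts.

Then $A_1\subseteq E\subseteq A_0\cup A_1\cup B$. We have $\Pr(A_0)\le\eta^{24}$ and $\Pr(B)\le24(F\delta+\gamma)\le\eta^{24}$. Since $\eta\le1/4$,

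$$\Pr(A_1)\ge24(1-\delta)^{24F}\eta^{23}(1-\eta)(1-\gamma)\,\alpha\ge2\eta^{23}\alpha .$$

It follows that

$$\Pr(A_1\mid E)\ge1-\frac{2\eta^{24}}{2\eta^{23}\alpha}=1-\varepsilon .$$

Given $A_1$, Lemma 10 shows that the labels are the magnification of an accepted output of the sampler, rotated by an independent uniform element of $\Gamma$. Since $Q$ is rotation invariant, their distribution is within $\varepsilon$ of $Q^L$. Hence the mixture $2\varepsilon$-realizes $Q$.

### 4.4 Every configuration can be erased without a large barrier

List the $T=O(N)$ steps of the 24 copies, one copy after another. For $\omega\in\Sigma^V$ and $0\le k\le T$, define $e_k\omega$ as follows. Keep the records of the first $k$ steps. Give every later step a blank symbol, a zero dial and toss bit where applicable, and a stored view equal to its true view in the new configuration.

This operation leaves idle histories idle and writes no $\mathsf{rej}$, so $e_k\omega\in\Sigma^V$. Also $e_T\omega=\omega$, the configuration $e_0\omega$ does not depend on $\omega$, and $e_{k-1}e_k=e_{k-1}$. Two further facts drive the proof.

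First, $e_k\omega$ and $e_{k-1}\omega$ differ at no more than seven positions. The only changes are to the record of step $k$ and to the stored views that refer to it.

Second, the blank continuation of any prefix is not too unlikely. In $e_k\omega$, almost every variable after step $k$ has the value that its ideal law prescribes with certainty. The only possible exceptions are the symbols of step $k+1$ and of the 24 initial steps. Each of these has conditional probability at least $\delta/|A|$. So under $\mu$, given any first $k$ records, the blank continuation has probability at least

$$\kappa=(1-\delta)^{24F}(\delta/|A|)^{25}\ge\tfrac12(\delta/|A|)^{25}.$$

If $e_k\omega=\zeta$, then $\omega$ and $\zeta$ share their first $k$ records. Dividing by $\mu(E)$ therefore gives

$$\bar P\{\omega:e_k\omega=\zeta\}\le\bar P(\zeta)/\kappa\qquad\text{for all }\zeta\in\Sigma^V.\tag{3}$$

Let $f:\Sigma^V\to\mathbb R$. By the Cauchy–Schwarz inequality and (3),

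$$\begin{aligned}\operatorname{Var}_{\bar P}f&\le\mathbb E\bigl(f(\omega)-f(e_0\omega)\bigr)^2\le T\sum_{k=1}^T\mathbb E\bigl(f(e_k\omega)-f(e_{k-1}\omega)\bigr)^2\\&\le\frac{T^2}{\kappa}\sum_{\zeta,\zeta'}\bar P(\zeta)\bigl(f(\zeta)-f(\zeta')\bigr)^2,\end{aligned}$$

where the last sum is over pairs that differ in at most seven positions.

Join each such pair by changing those positions one at a time. The intermediate configurations lie in $\Sigma^V$, because it is a product set. At most $(Nm)^7$ configurations lie within seven changes of a given one, so each single-position move is used by at most $(Nm)^{14}$ pairs.

A move changes the energy by at most $14J$. Hence $\bar P(\zeta)\le e^{98J}\bar P(\omega)$ for every $\omega$ on a path from $\zeta$. For the same reason, the heat-bath chain $H$ on states makes each move with probability at least $e^{-14J}/(Nm)$. A second use of Cauchy–Schwarz gives

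$$\operatorname{Var}_{\bar P}f\le\frac{7T^2(Nm)^{15}e^{112J}}{\kappa}\sum_{\omega,\omega'}\bar P(\omega)H(\omega,\omega')\bigl(f(\omega)-f(\omega')\bigr)^2 .$$

Thus the spectral gap of $H$ is at least $(L/(\varepsilon\alpha))^{-C}$.

The chain $H$ is an average of orthogonal projections, so it is reversible with nonnegative eigenvalues. Such a chain is within $1/8$ of equilibrium, from every start, after $\lceil\mathrm{gap}^{-1}\ln(8/\min\bar P)\rceil$ steps [16, Chapter 12]. Here $\min\bar P\ge(me^{14J})^{-N}$.

Finally, a heat-bath step on molecules is a step of $H$ together with a fresh uniform orientation at the chosen position. After $\lceil N\ln(8N)\rceil$ steps every position has been chosen, except with probability $1/8$. Once this has happened, the orientations are uniform and independent of the states. This proves item 3 and completes the proof of Theorem 9. ◀

### 4.5 The bounds match

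**Proof of Theorem 3.** Since $t\ge1/\varepsilon\ge4$, we have $t+\log(1/\varepsilon)\le t^2$. For large $C_1$, Theorem 9 therefore applies to a shortest sampler and gives both upper bounds. In case (b) we have $\alpha=1$ and $1/\varepsilon\le L$, so the equilibration time is at most $L^{C_1}$.

Since $n\le t$, Theorem 9 also shows that the optimal $m$ is at most $L$. Apply Theorem 5 in case (a), and Theorem 6 in case (b), to an optimal mixture, with $\varepsilon'=2\varepsilon$. The quantities $m$, $1/\varepsilon$ and, in case (b), $\tau$ are bounded by fixed powers of $L$. This gives the lower bounds for large $C_2$. ◀

**Proof of Corollary 4.** Let $\varepsilon$ be the larger of $1/\ell$ and the given error, so that $\varepsilon\to0$. At polynomial size, $\log(L/\varepsilon)=\Theta(\log\ell)$. Theorems 5 and 6 show that (i) implies (ii), in the two versions. Theorem 9 gives both converses. ◀

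### 4.6 Isotropic molecules obey the same equilibrium law with a fixed boundary condition

In the isotropic model, molecules have no orientation and contact energies do not depend on direction. Following [6], we break the symmetry by clamping the shell $\{-1,\dots,L\}^3\setminus V$. We use one boundary condition for all targets. It has 125 species, and the species at $v$ is determined by $v\bmod5$.

▶ **Theorem 11.** *Theorem 3(a) holds for the isotropic grand-canonical model with this boundary condition, without the assumption that $Q$ is rotation invariant.*

The proof is in Appendix A.3. For this variant we make no claim about the size of the energies or the equilibration time.

## 5 Discussion

Theorem 3 makes the analogy between molecules and neural networks quantitative. A generative network with $w$ weights, each specified with its endpoints by $O(\log L)$ bits, is a sampler of length $O(w\log L)$. Its output, randomly rotated and polynomially magnified, is therefore realized by $O(\sqrt w)$ types, that is, by $O(w)$ contact energies. Approximation rates for such networks carry over to mixtures. Theorem 5 shows that at polynomial size an energy cannot do more than a logarithmic number of program bits can.

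The same reasoning limits what dissipation can save. Any driven process that has an $n$-bit description and can be simulated in time $t$ is a sampler. Up to rotation and magnification, its distribution at a given time is matched at equilibrium by $O(1+\sqrt{n/\log L})$ types, with polynomial equilibration time. What equilibrium adds is conditioning on rare events, and our construction pays for it with an equilibration time polynomial in $1/\alpha$. Proving that the two versions of Corollary 4 differ would separate P from NP, since an NP oracle allows accepted trials to be sampled almost uniformly [13].

The programmable part of the construction is weak. Once $L,r,\delta,\eta$ are fixed, the program enters only through the toss probabilities. Each contact involves at most two of them, and each lies in $[\frac13,\frac23]$. So every program is written by changing the contact energies of one base mixture by at most $2\ln\frac32<1$, in units of $kT$. The base mixture needs logarithmic energies, and Proposition 8 shows that this is unavoidable when every label is observed. We do not know whether the optimal species count can be reached with bounded energies if only block averages are observed.

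Theorem 5 also bounds the data needed for learning. Taking $\ell=L$ and $\varepsilon'=0$, it shows that all label distributions of $m$-type mixtures lie within $\varepsilon$ of a list of $2^{O(m^2\log(L/\varepsilon))}$ distributions. The minimum-distance estimate [10] therefore learns any of them to error $O(\varepsilon)$, with probability $9/10$, from $O(m^2\varepsilon^{-2}\log(L/\varepsilon))$ snapshots. This says nothing about computation time, or about whether the contrastive rule of [4] finds good energies.

Several restrictions remain. Our anisotropic construction uses the free boundary, whereas the corresponding theorem of [6] is on a periodic lattice. Our dynamics exchanges molecules with a reservoir, and diffusion with conserved counts would need a separate analysis. Finally, Proposition 7 shows that without magnification the cost depends on communication across the lattice as well as on program length. Characterizing that cost remains open.

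## A Appendix

### A.1 Proof of Proposition 7

**Proof.** Read a configuration. Let $X$ be the left half of the resulting pattern, and let $Y$ be the inverted right half. Under $Q$ we have $X=Y$, uniform on a set $\mathcal X$ of size $2^n$, where $n=\ell^3/2$.

Under the mixture, $X$ and $Y$ are independent given the species on the plane $x=L/2-1$. So

$$\Pr(X=a,\,Y=b)=\sum_{i=1}^Sw_i\,f_i(a)\,g_i(b),\qquad S=(24m)^{L^2},$$

where $w$, $f_i$ and $g_i$ are probability vectors. Error at most $\frac12$ implies

$$\frac12\le\sum_{a\in\mathcal X}\min\bigl(2^{-n},\Pr(X=Y=a)\bigr)\le2^{-n/2}\sum_i\sqrt{w_i}\sum_a\sqrt{f_i(a)g_i(a)}\le2^{-n/2}\sqrt S .$$

The middle step bounds a minimum by a geometric mean and uses subadditivity of the square root. The last step uses Cauchy–Schwarz twice. Hence $L^2\log(24m)\ge\ell^3/2-2\ge\ell^3/4$. ◀

### A.2 Proof of Proposition 8

**Proof.** Let $J$ bound the absolute values of the contact energies. Let $q$ be the distribution of the label of a species drawn with probability proportional to $e^{-G_i}$. Given all other positions, the probability of any set of labels at $v$ is within a factor $e^{12J}$ of its probability under $q$. Let $k_0$ be a most likely label under $q$, and put $\lambda=1-q(k_0)$.

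With probability at least $3/4$, the labels form a magnified nonconstant pattern. At least $c^3$ positions then have a label other than $k_0$. Taking expectations gives $N\lambda e^{12J}\ge\frac34c^3$.

Let $B_v$ be the event that the labels outside $v$ are constant on every block, while the label at $v$ differs from the rest of its block. The first condition has probability at least $3/4$. Given the other positions, the second has probability at least $\lambda e^{-12J}$.

Blocks have at least eight positions, so the events $B_v$ are disjoint. Each has probability zero under $Q^L$. Therefore

$$\varepsilon\ge\tfrac34N\lambda e^{-12J}\ge\tfrac9{16}c^3e^{-24J},$$

which gives the bound. ◀

### A.3 Proof of Theorem 11

**Proof.** The proof of Theorem 5 applies with the isotropic contact counts, including contacts with the 125 boundary species. There are $O(m^2)$ statistics and their sum is $O(N)$, so only constants change. It remains to prove the species bound of Theorem 9 in this model. The argument of Section 4.5 then applies.

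Use a single noisy scanner with the same $\delta$ as before, whose ideal law always starts. Condition it on writing no $\mathsf{rej}$. A fault or misreading has probability at most $\varepsilon\alpha/24$, and a correct accepting run has probability at least $\alpha/2$. So the conditioned labels are within $\varepsilon+\varepsilon/12$ of $Q^L$. By (1), the conditioned distribution is a product of factors $\phi$ and $\psi_u$ on $O(r)$ histories.

The isotropic species are the pairs $(\xi,\chi)$, where $\xi$ is a history in which $\mathsf{rej}$ is not written and $\chi\in(\mathbb Z/5)^3$ is a *color*. Such a species has energy $-\ln\phi(\xi)$, and its label is determined by $\xi$ as before. The boundary species at $v$ has color $v\bmod5$.

A contact has energy $\Lambda$ unless the two colors differ by a unit vector. If $\chi'-\chi=u\in\Delta$, the contact energy of $(\xi,\chi)$ and $(\xi',\chi')$ is

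$$-\ln\bigl(\psi_u(\xi,\xi')\,\psi_{-u}(\xi',\xi)\bigr).$$

This is symmetric in the two species and does not refer to their actual displacement. A contact with a boundary species has energy zero when the colors differ by a unit vector.

We claim that a configuration with no penalized contact has color $v\bmod5$ at every $v$. Assign to each directed edge of $\{-1,\dots,L\}^3$ the unit vector by which the color changes along it. Around a unit square, four such vectors sum to zero modulo 5, and hence to zero in $\mathbb Z^3$. They are therefore the increments of a map $f$ into $\mathbb Z^3$.

The shell is connected, so we may take $f$ to be the identity on it. Then $f(v)\bmod5$ is the color at $v$. Along any line through $V$ in the $x$-direction, $L+1$ unit increments add up to $(L+1,0,0)$. Each of them must equal $(1,0,0)$. So $f$ is the identity, which proves the claim.

As $\Lambda\to\infty$, the Boltzmann distribution therefore converges to that of the conditioned scanner, with these colors. A sufficiently large finite $\Lambda$ gives error at most $2\varepsilon$, with $O(r)$ species. ◀
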